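# Equilibria of the Smallest Enclosing Ball Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game that Zheng and Tan associate with the smallest enclosing ball of compact convex objects. We show that the game need not have an equilibrium, and determine how much the max-player can secure. If the enclosing radius is $R^*$ and every object has radius at most $\rho<R^*$, the max-player can secure $\sqrt{R^{*2}-\rho^2/2}$, and a simple algorithm approaches this bound. The constant $1/2$ is optimal geometrically and also computationally: improving it is NP-hard for boxes and for ellipsoids, even when an exact equilibrium exists. We also give approximation schemes for the max-player in arbitrary dimension for polytopes, boxes and ellipsoids, with exponents that are optimal up to a constant factor under Gap-ETH.

**Keywords:** Geometric optimization, smallest enclosing ball, zero-sum game, imprecise points, hardness of approximation

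## 1 Introduction

Given $n\ge2$ nonempty compact convex objects $\Omega_1,\dots,\Omega_n$ in $\mathbb R^d$, a *transversal* is a choice of one point from each object. The *radius* of a set is the radius of its smallest enclosing ball (SEB). The least radius of a transversal is the radius $r^*$ of the smallest intersecting ball (SIB). We write $L$ for the greatest radius of a transversal and $R^*$ for the radius of the union of the objects, so that $r^*\le L\le R^*$.

Zheng and Tan [19], following Clarkson, Hazan and Woodruff [8], formulate the SIB and SEB problems as zero-sum games. They solve the SIB game approximately. For the SEB game, which is not bilinear, they state that an equilibrium always exists [19, Theorem 2] and remark that no algorithm is known to find one. The existence statement turns out to be incorrect: the min-max value of the game is $R^*$, as they say, but its max-min value is $L$. Their results on SIB are unaffected. This raises a question: *how close to equilibrium can the SEB game be played, and how close can it be played efficiently?*

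The quantity $L$ has been studied in the plane. Löffler and van Kreveld [13] compute it in linear time for squares and for discs, as the largest possible smallest enclosing circle of imprecise points. In high dimensions, the closest problems we know concern colorful convex hulls. Deciding whether some transversal of finite sets has the origin in its convex hull is NP-complete [4, 15], and finding the transversal whose hull is nearest to the origin is NP-hard [16]. These results suggest that computing $L$ exactly is hard for polytopes. We know of no earlier sharp comparison of $L$ with $R^*$, nor of tight bounds for approximating $L$.

In this work, we answer both parts of the question in terms of $\rho$, the largest radius of a single object. If $\rho<R^*$, then $R^{*2}-L^2\le\rho^2/2$. This is tight for every $\rho$, and a few farthest-point queries suffice to approach it. Telling a deficit of $0$ from a deficit of $(1/2-\delta)\rho^2$ takes exponentially many such queries. It is also NP-hard, even when all objects except two boxes, or two ellipsoids, are points. Polytopes given by their vertices behave differently: for them, $L^2$ can be found within any fixed fraction of $\rho^2$ in polynomial time.

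## 2 The Two Values of the SEB Game

We assume $R^*>0$. Let $\mathcal V=\Omega_1\times\dots\times\Omega_n$, let $\mathcal X$ be the convex hull of the input, and let

$$\mathcal Y=\Big\{(y_i,s_i)_{i=1}^n:\ y_i\in\mathbb R^d,\ \|y_i\|\le s_i,\ \sum_i s_i=1\Big\}.$$

In the *SEB game* of [19], the min-player chooses $x\in\mathcal X$, the max-player chooses $(y,v)\in\mathcal Y\times\mathcal V$, and the payoff is

$$f(x;y,v)=\sum_{i=1}^n(x-v_i)^\top y_i .$$

The *duality gap* of a pair of strategies is $\max_{y',v'}f(x;y',v')-\min_{x'}f(x';y,v)$. The Nash equilibria are the pairs with gap zero.

**Theorem 1.** *The min-max value of the SEB game is $R^*$, and its max-min value is $L$. Hence the least duality gap is $R^*-L$, and a Nash equilibrium exists if and only if $L=R^*$.*

**Theorem 2.** *Every input satisfies $L\ge R^*/2$. If $\rho<R^*$, then*

$$L^2\ \ge\ R^{*2}-\rho^2/2 .$$

*The first bound is attained on the line. The second is attained by two segments in $\mathbb R^3$ for all $0\le\rho<R^*$.*

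All distributions below have finite support. A distribution $\mu$ with mean $c$ has variance $\operatorname{Var}\mu=\mathbb E\|p-c\|^2$, which is a concave function of $\mu$. We use the standard dual description of the SEB: the squared radius of a compact set is the largest variance of a distribution on it. The maximum is attained by a *contact distribution*, which lies on the boundary of the SEB and has the center as its mean.

For a probability vector $\lambda$ and $v\in\mathcal V$, put

$$F(\lambda,v)=\sum_i\lambda_i\|v_i\|^2-\Big\|\sum_i\lambda_iv_i\Big\|^2=\sum_{i<j}\lambda_i\lambda_j\|v_i-v_j\|^2 .$$

This is the variance of the weighted transversal, so $L^2=\max F$. Since $F$ is convex in $v$, the maximum is attained with every $v_i$ an extreme point of $\Omega_i$.

*Proof of Theorem 1.* Against $x$, the best payoff is the distance from $x$ to the farthest input point. Its minimum is $R^*$, as the center of the SEB lies in $\mathcal X$. Against $(y,v)$, the center of the SEB of $v_1,\dots,v_n$ holds the payoff to at most $L$.

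Conversely, suppose $F(\lambda,v)>0$. Set

$$c=\sum_i\lambda_iv_i,\qquad Z=\sum_i\lambda_i\|c-v_i\|,\qquad y_i=\frac{\lambda_i(c-v_i)}{Z},\qquad s_i=\|y_i\|.$$

Then $\sum_iy_i=0$, and $Z\le\sqrt{F(\lambda,v)}$ by Cauchy–Schwarz. For every $x$, the payoff is therefore $F(\lambda,v)/Z\ge\sqrt{F(\lambda,v)}$. A maximizer of $F$ secures $L$. ∎

The proof converts any pair $(\lambda,v)$ into a strategy that secures $\sqrt{F(\lambda,v)}$, so from now on we look for such pairs. Points $v_i$ with $\lambda_i=0$ are arbitrary and need not be listed.

We obtain pairs by rounding distributions on input points, where each point carries the label of an object containing it. For such a distribution, let $\lambda_i$ be the probability of label $i$. Let $\mu_i$ be the conditional distribution given that label, with mean $c_i$ and variance $\sigma_i^2\le\rho^2$. The first lemma is the second-moment computation familiar from the dimension-free colorful Carathéodory theorem [1].

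**Lemma 3.** *Given a distribution $\mu$ on $T$ labeled points, one can find in $O(Td)$ time a transversal with $F(\lambda,v)\ge\operatorname{Var}\mu-\sum_i\lambda_i^2\sigma_i^2$.*

*Proof.* Translate the mean of $\mu$ to the origin, and draw $v_i\sim\mu_i$ independently. Then $\mathbb E\sum_i\lambda_i\|v_i\|^2=\operatorname{Var}\mu$ and $\mathbb E\|\sum_i\lambda_iv_i\|^2=\sum_i\lambda_i^2\sigma_i^2$. Fix the $v_i$ one at a time without decreasing the conditional expectation of $F$. If we maintain the conditional mean of $\sum_i\lambda_iv_i$, each candidate point is evaluated in $O(d)$ time. ∎

**Lemma 4.** *Suppose in addition that every point in the support of $\mu$ is at distance at least $r>\rho$ from the mean. Then one can find in $O(Td)$ time a pair with $F\ge r^2-\rho^2/2$.*

*Proof.* Again let the mean be the origin. If all $\lambda_i\le1/2$, then $\sum_i\lambda_i^2\sigma_i^2\le\rho^2/2$ and Lemma 3 applies.

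Otherwise, say $\lambda_1>1/2$. Since $\|c_1\|^2+\sigma_1^2\ge r^2$, we have $\|c_1\|^2\ge r^2-\rho^2>0$. In particular $\lambda_1<1$. Let $\mu'$ be $\mu$ conditioned on the label not being 1. Its mean is $c'=-\frac{\lambda_1}{1-\lambda_1}c_1$. For independent $p\sim\mu_1$ and $q\sim\mu'$,

$$\mathbb E\|p-q\|^2\ \ge\ 2r^2-2c_1^\top c'\ \ge\ 2r^2+2\|c_1\|^2\ \ge\ 4r^2-2\rho^2 .$$

Choose $p$ in the support of $\mu_1$ farthest from $c'$, and then $q$ in the support of $\mu'$ farthest from $p$. Neither choice decreases the expectation. The two points have different labels, and equal weights on them give $F=\|p-q\|^2/4\ge r^2-\rho^2/2$. ∎

*Proof of Theorem 2.* If $\rho<R^*$, apply Lemma 4 with $r=R^*$ to a contact distribution of the union. This proves both bounds in that case. If $\rho=R^*$, take an object of radius $R^*$ and a point $q$ of another object. The first object contains a point at distance at least $R^*$ from $q$, so $L\ge R^*/2$.

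The input $\Omega_1=[-1,1]$, $\Omega_2=\{0\}$ has $R^*=1$ and $L=1/2$. For the second bound, take the segment with endpoints $(\pm\rho,0,h)$ and the segment with endpoints $(0,\pm\rho,-h)$. Then $R^{*2}=h^2+\rho^2$ and $L^2=h^2+\rho^2/2$. ∎

An equilibrium does exist if the max-player may randomize. Draw $p$, with label $i$, from a contact distribution with mean $x^*$, and play $v_i=p$ and $y_i=(x^*-p)/R^*$. The expected payoff is $R^*$ against every $x$.

Euclidean balls are also a simple case (compare [13] for discs). If $\rho<R^*$, each ball touches the boundary of the SEB at most once, so $L=R^*$. Otherwise one object, say $\Omega_1=B(0,R^*)$, is the SEB. Then $L=(R^*+a)/2$, where $a$ is the largest norm of a point in the other objects. Indeed, a point of norm $a$ and the opposite boundary point of $\Omega_1$ attain this value, and the union of $B(0,a)$ with any point of $\Omega_1$ has no larger radius.

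## 3 Algorithms

Algorithms for the SEB problem [6, 18] give a good strategy for the min-player. Their dual solutions may use several points of one object, and so are not strategies for the max-player. Lemma 4 repairs this, provided that all points in use are nearly farthest from their mean.

A *farthest-point query* returns a labeled input point farthest from a given point. It takes linear time for boxes and for polytopes given by vertices. Our first algorithm, in the unit-cost RAM model, runs the iteration of Bădoiu and Clarkson [6] and then makes exchanges similar to the away steps of Yıldırım [18]. Let $T=\lceil8/\varepsilon\rceil$.

1. Start a list with any input point. Until the list has $T$ entries, append an input point farthest from its mean.
2. Let $c$ be the mean of the list, $p$ an input point farthest from $c$, and $q$ an entry nearest to $c$. If $\|q-c\|^2<(1-\varepsilon)\|p-c\|^2$, replace $q$ by $p$ and repeat this step.
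3. Return $c$ and the pair that Lemma 4 produces from the uniform distribution on the list.

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $\rho^2<(1-\varepsilon)R^{*2}$, and let a farthest-point query take $O(S)$ time. The algorithm runs in $O\big((S+\frac d\varepsilon)\frac{\log(1/\varepsilon)}{\varepsilon}\big)$ time. The ball $B(c,R^*/\sqrt{1-\varepsilon})$ encloses the input, and the returned pair satisfies*

$$F\ge(1-\varepsilon)R^{*2}-\rho^2/2 .$$

*Proof.* Let $\Phi$ be the sum of squared distances from the entries to their mean. It never exceeds $TR^{*2}$. A farthest point is always at distance at least $R^*$, so appending the $j$-th entry increases $\Phi$ by at least $(1-1/j)R^{*2}$. After Step 1 we have $\Phi\ge(T-1-\ln T)R^{*2}$.

Since $\|p-q\|\le2\|p-c\|$, an exchange increases $\Phi$ by

$$\|p-c\|^2-\|q-c\|^2-\frac{\|p-q\|^2}{T}\ \ge\ \Big(\varepsilon-\frac4T\Big)\|p-c\|^2\ \ge\ \frac\varepsilon2R^{*2}.$$

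Hence there are at most $2(1+\ln T)/\varepsilon$ exchanges, each taking $O(S+Td)$ time.

At termination, put $r^2=(1-\varepsilon)\|p-c\|^2$. All entries are at distance at least $r$ from $c$, so $r^2\le\Phi/T\le R^{*2}$. This gives the enclosing ball. Also $r^2\ge(1-\varepsilon)R^{*2}>\rho^2$, so Lemma 4 gives the bound on $F$. ∎

We next compete with $L$ itself. The input is now rational, of bit length $N$, and time is counted in bit operations. Boxes are axis-aligned, and ellipsoids are given as $\{a_i+A_iz:\|z\|\le1\}$. Both may be lower-dimensional, and in particular may be points.

**Theorem 6.** *For every integer $k\ge2$, one can compute a pair with*

* *(a) $F\ge L^2-2\rho^2/k$ in $(bk)^{O(k)}N^{O(1)}$ time, for polytopes given by at most $b$ vertices each;*
* *(b) $F\ge(1-1/k)L^2$ in $(2n)^k(kN)^{O(1)}$ time, for boxes;*
* *(c) $F\ge(1-2/k)L^2$ in $N^{O(k)}$ time, for ellipsoids.*

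Since $\rho\le R^*\le2L$, all three are approximation schemes for $L$. Parts (b) and (c) start from the standard enumeration of sparse empirical distributions; see [5].

*Proof.* Fix a maximizer $(\lambda^*,v^*)$ of $F$ that uses extreme points.

(a) We build a search tree. A node fixes one vertex of each object in an index set $I$, with $I=\emptyset$ at the root. At a node we consider distributions on labeled vertices that use only the fixed vertex of each object in $I$. Start with $C=\emptyset$ and perform $k$ rounds of the following two steps.

* Find such a distribution of maximum variance subject to $\lambda_i\le1/k$ for all $i\in C$.
* Add to $C$ every $i\notin I$ that has $\lambda_i>1/k$ in this distribution.

The first step is a convex quadratic program, which can be solved exactly in polynomial time [12]. If it is infeasible, we skip the remaining rounds. If all rounds succeed, we apply Lemma 3 to the average of the $k$ distributions and record the result. In either case, if $|I|<k-1$, we create a child for every $i\in C$ and every vertex of $\Omega_i$, in which that vertex is also fixed. The output is the best recorded pair. As $|C|<k^2$, the tree has $(bk)^{O(k)}$ nodes.

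Let $H=\{i:\lambda_i^*>1/k\}$, so that $|H|\le k-1$. Take a deepest node for which $I\subseteq H$ and the fixed vertices agree with $v^*$. Its final set $C$ is disjoint from $H$, since otherwise it would have a child with the same properties. Hence $(\lambda^*,v^*)$ is feasible in every round at this node. All $k$ distributions have variance at least $L^2$, and by concavity so does their average.

An object outside $I$ has weight above $1/k$ in at most one round, so its average weight is at most $2/k$. An object in $I$ has $\sigma_i=0$. The loss in Lemma 3 is therefore at most $2\rho^2/k$.

(b) Draw $k$ indices independently from $\lambda^*$, and let $\lambda$ be their empirical distribution. Then $\mathbb E\,F(\lambda,v^*)=(1-1/k)L^2$. It thus suffices to maximize $F(\lambda,\cdot)$ for each of at most $n^k$ vectors $\lambda$. For boxes, $F(\lambda,\cdot)$ splits into $d$ independent terms, one for each coordinate. Each term is a convex function of at most $k$ variables ranging over intervals, and is maximized by trying at most $2^k$ choices of endpoints.

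(c) Enumerate the same vectors $\lambda$, and write $v_i=a_i+A_iz_i$. A value $F(\lambda,v)\ge\theta$ is attainable exactly when the following system has a real solution:

$$\|z_i\|^2+\tau_i^2=1\quad(\lambda_i>0),\qquad F(\lambda,v)-\tau_0^2=\theta .$$

Grigoriev and Pasechnik [11, Theorem 1.2] decide a system of $k+1$ integer quadratic equations in $\nu$ variables, and return an algebraic solution if there is one, in time $\nu^{O(k)}$ times a polynomial in the bit length. By Theorem 2, $L$ lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. So we may bisect on $\theta$ and round the coordinates of the $z_i$ toward zero, both to $(N+\log k)^{O(1)}$ bits, with a further loss of at most $L^2/k$. ∎

## 4 Lower Bounds

For a fixed $0<\delta<1/2$, let $\mathrm{Gap}_\delta$ be the problem of distinguishing, among inputs with $0<\rho<R^*$, between

$$L=R^*\qquad\text{and}\qquad L^2\le R^{*2}-(\tfrac12-\delta)\rho^2 .$$

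In the first case an equilibrium exists. In the second, the game is almost as far from equilibrium as Theorem 2 permits. By Theorem 6(a), $\mathrm{Gap}_\delta$ is solvable in polynomial time for polytopes given by vertices.

**Theorem 7.** *For every $\delta$, $\mathrm{Gap}_\delta$ is NP-hard for inputs consisting of two boxes and a set of single points. The same holds with two ellipsoids in place of the boxes.*

Our reduction is related to the inapproximability of norm maximization over polyhedra [7], and it measures the value of a projection game by a Euclidean norm, as Dinur and Steurer do [9]. The additional requirements here are an exact equilibrium in one case and the sharp constant in the other.

A *Label Cover* instance has a biregular bipartite graph with left vertices $u\in[m]$ of degree $\ell$ and right vertices $j\in J$ of degree $t$. Every edge $uj$ carries a map $\pi_{uj}$ from the labels of $u$ to the labels of $j$. A labeling satisfies the edge if $\pi_{uj}$ sends the label of $u$ to that of $j$. The *value* is the largest fraction of edges satisfied by a labeling. We use two known results.

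* **(LC1)** For every $\eta>0$, it is NP-hard to distinguish value 1 from value at most $\eta$ [10, 17].
* **(LC2)** Fix $t\ge2$ and $\eta>0$, and assume randomized Gap-ETH. For no function $g$ can an algorithm distinguish the following two cases in time $g(m)\cdot(\text{size})^{o(m)}$ [14, Theorem 9]. In the first, the value is 1. In the second, under every left labeling, fewer than $\eta|J|$ right vertices receive the same label from two of their neighbors.

In the second case of (LC2) the value is at most $\eta+1/t$. Gap-ETH is the hypothesis that, for some constant $\eta_0>0$, satisfiable 3-CNF formulas cannot be distinguished in subexponential time from those in which at most a $1-\eta_0$ fraction of the clauses can be satisfied.

*Proof of Theorem 7.* Choose $\gamma\le\delta/4$ with $1/\gamma$ a positive integer. Take a Label Cover instance whose value is either 1 or at most $\gamma^2$.

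*Encoding the labels.* Assign pairwise orthogonal vectors $\chi_b\in\{\pm1\}^q$ to the right labels $b$, using rows of a Hadamard matrix. Put $D=q|J|$. After repeating all coordinates equally often, we may assume that $D$ is a square. For a label $a$ of $u$, let $w_{u,a}\in\mathbb R^D$ have one block for each $j\in J$. This block is $\chi_{\pi_{uj}(a)}$ if $uj$ is an edge, and zero otherwise. Put $\rho=t\sqrt D$, which will be the radius of the two large objects. As $m\ell=t|J|$, we have

$$\|w_{u,a}\|^2=\ell q=\frac{\rho^2}{tm}.$$

For each $u$, let $\bar w_u$ be any convex combination of the vectors $w_{u,a}$. Applying Cauchy–Schwarz in each block gives, for all $\xi\in\mathbb R^m$,

$$\Big\|\sum_u\xi_u\bar w_u\Big\|^2\le tq\sum_j\sum_{u\sim j}\xi_u^2=\frac{\rho^2}{m}\|\xi\|^2. \tag{1}$$

For every left labeling $(a_u)$, the sum $\sum_uw_{u,a_u}$ lies in the cube $[-t,t]^D$. If the labeling extends to one that satisfies all edges, the sum is a vertex of this cube. In general, let $n_{jb}$ count the neighbors that send label $b$ to $j$. The squared norm of the sum is

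$$q\sum_{j,b}n_{jb}^2\le qt\sum_j\max_bn_{jb}.$$

If the value is at most $\gamma^2$, the right side is at most $qt\cdot\gamma^2t|J|=\gamma^2\rho^2$. In that case convexity gives

$$\Big\|\sum_u\bar w_u\Big\|\le\gamma\rho. \tag{2}$$

*The objects.* Let $K\subset\mathbb R^D$ be either the cube $[-t,t]^D$ or the ball $B(0,\rho)$. In both cases $K$ contains the cube, and all extreme points of $K$ have norm $\rho$. Put

$$\beta=\Big\lceil\frac{\rho}{\gamma\sqrt m}\Big\rceil,\qquad Q=\frac{m^2}{\gamma^2}\,(4\beta^2+2\ell q).$$

The integer $Q-m\beta^2-\rho^2$ is positive and polynomially bounded. By Lagrange's four-square theorem it equals $\|h\|^2$ for some $h\in\mathbb Z^4$, which we find by exhaustive search. The input lies in $\mathbb R^4\times\mathbb R^m\times\mathbb R^D\times\mathbb R^D$. It consists of

$$\Omega_+=\{(h,-\beta\mathbf 1,z,0):z\in K\},\qquad\Omega_-=\{(-h,-\beta\mathbf 1,0,z):z\in K\},$$

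and, as separate objects, all the points

$$p_{u,a}=\frac m\gamma\,(0,\ 2\beta e_u,\ w_{u,a},\ w_{u,a}).$$

Every extreme point of every object has squared norm $Q$. For any left labeling, the vector $z=-\sum_uw_{u,a_u}$ belongs to $K$, and

$$(h,-\beta\mathbf 1,z,0)+(-h,-\beta\mathbf 1,0,z)+\frac\gamma m\sum_up_{u,a_u}=0. \tag{3}$$

So the origin is a convex combination of extreme points, and $R^{*2}=Q$. The objects $\Omega_\pm$ have radius $\rho<R^*$.

*Value 1.* For a satisfying labeling, $\|z\|=\rho$. The points in (3) then come from distinct objects, have norm $R^*$, and contain the origin in their convex hull. Thus $L=R^*$.

*Value at most $\gamma^2$.* Take a maximizer of $F$ that uses extreme points, and let $c$ be its weighted mean. Then $L^2=Q-\|c\|^2$. Let it give weights $\alpha_\pm$ to the points of $\Omega_\pm$ with parameters $z_\pm$, and weight $\lambda_{u,a}$ to $p_{u,a}$. Put

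$$\alpha=\alpha_++\alpha_-,\qquad\omega_u=\frac m\gamma\sum_a\lambda_{u,a},\qquad\xi_u=\omega_u-\frac\alpha2 .$$

For suitable convex combinations $\bar w_u$, and with $w=\sum_u\omega_u\bar w_u$,

$$c=\big((\alpha_+-\alpha_-)h,\ \ 2\beta\xi,\ \ \alpha_+z_++w,\ \ \alpha_-z_-+w\big).$$

If $\|\xi\|\ge\gamma\sqrt m$, the second block alone gives $\|c\|\ge2\rho$. Otherwise

$$1-\alpha=\frac\gamma m\sum_u\omega_u\le\gamma\Big(\frac12+\gamma\Big)\le\gamma,$$

and (1) and (2) give $\|w\|\le\frac\alpha2\gamma\rho+\gamma\rho\le\frac32\gamma\rho$. The last two blocks then give

$$\|c\|\ \ge\ \rho\sqrt{\alpha_+^2+\alpha_-^2}-\sqrt2\,\|w\|\ \ge\ \frac{\rho}{\sqrt2}(\alpha-3\gamma)\ \ge\ \frac\rho{\sqrt2}(1-4\gamma).$$

In both cases $\|c\|^2\ge(\frac12-4\gamma)\rho^2\ge(\frac12-\delta)\rho^2$. ∎

In these instances $R^{*2}/\rho^2$ is only linear in $m$. This lets us determine the exponent of the approximation schemes.

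**Theorem 8.** *Assume randomized Gap-ETH. For no function $g$ can any of the three guarantees of Theorem 6 be achieved in $g(k)N^{o(k)}$ time. This holds even for inputs promised to have an equilibrium.*

*Proof.* For each type of object we reduce from (LC2) in polynomial time. We produce an input and a number $Q\ge\rho^2$ such that $L^2=R^{*2}=Q$ in the first case, and $L^2\le(1-c_0/m)Q$ in the second, where $c_0>0$ is a constant. Running the scheme with $k=\lceil3m/c_0\rceil$ and evaluating $F$ on its output then separates the cases. The promise does not help, because no valid output exceeds the threshold in the second case.

For boxes and ellipsoids, use the preceding construction with $\delta=1/4$ and $\gamma=1/16$, choosing $\eta+1/t\le\gamma^2$. Since $\rho^2/m=t\ell q\ge1$, we have $\beta\le2\rho/(\gamma\sqrt m)$, and hence $Q\le18m\rho^2/\gamma^4$. So $c_0=\gamma^4/72$ works.

For polytopes, take $t=2$ and $\eta=1/2$. At each right vertex, give one edge the sign $+$ and the other the sign $-$. Redefine $w_{u,a}$ so that its block at a neighbor $j$ is the unit vector $e_{\pi_{uj}(a)}$ multiplied by the sign of $uj$. With $\beta=\lceil\sqrt\ell\,\rceil$, let

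$$\Omega_u=\operatorname{conv}\Big\{\big(\beta(e_u-\tfrac1m\mathbf 1),\ w_{u,a}\big):a\text{ a label of }u\Big\},\qquad u\in[m].$$

All vertices have squared norm $Q=\beta^2(1-1/m)+\ell\le5\ell$, so $\rho^2\le Q$. The vertices chosen by a satisfying labeling sum to zero, which gives $L^2=R^{*2}=Q$.

In the second case, choose any vertices and any weights $\lambda=\frac1m\mathbf 1+\xi$. Their mean is $c=(\beta\xi,w)$, where $w=\sum_u\lambda_uw_{u,a_u}$. At least half of the $m\ell/2$ blocks of $\sum_uw_{u,a_u}$ have squared norm 2. As in (1), $\|\sum_u\xi_uw_{u,a_u}\|\le\sqrt{2\ell}\,\|\xi\|$. Therefore

$$\sqrt{\frac{\ell}{2m}}\ \le\ \Big\|\frac1m\sum_uw_{u,a_u}\Big\|\ \le\ \|w\|+\sqrt2\,\beta\|\xi\|\ \le\ \sqrt3\,\|c\|.$$

Thus $\|c\|^2\ge\ell/(6m)\ge Q/(30m)$, and $c_0=1/30$ works. ∎

For a fixed ratio $\rho/R^*$, Theorem 6 solves $\mathrm{Gap}_\delta$ in polynomial time on boxes and ellipsoids. For general objects accessed by queries, the constant $1/2$ in Theorem 5 is optimal at every ratio. The proof hides a point from the oracle, in the manner of the lower bounds for volume computation [3].

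**Theorem 9.** *Fix $0<\rho<R^*$ and let $d=2D+1$. A randomized algorithm that solves $\mathrm{Gap}_\delta$ with probability at least $2/3$ using only farthest-point queries needs at least $e^{\delta^2D}/6$ queries in the worst case. This holds even if $n=2$ and each object can be queried separately.*

*Proof.* Write the unit vectors of $\mathbb R^{2D}$ as $u=(u',u'')$ with $u',u''\in\mathbb R^D$. Let $K_+$ be the convex hull of those with $\|u''\|\le\delta$, and $K_-$ the convex hull of those with $\|u'\|\le\delta$. Put $h=\sqrt{R^{*2}-\rho^2}$ and $\Omega_\pm=\{\pm h\}\times\rho K_\pm$. This input has the prescribed $\rho$ and $R^*$. An extreme point of $K_+$ and one of $K_-$ have inner product at least $-2\delta$. Hence

$$L^2\le h^2+(\tfrac12+\delta)\rho^2=R^{*2}-(\tfrac12-\delta)\rho^2 .$$

For a second input, take a uniformly random unit vector $z$, add $z$ to $K_+$ and $-z$ to $K_-$, and take convex hulls. The parameters $\rho$ and $R^*$ are unchanged, and now $L=R^*$.

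A query at $(x_0,x)$ asks for a unit vector $u\in K_\pm$ maximizing $-x^\top u$. In the first input this maximum is at least $\delta(\|x'\|+\|x''\|)\ge\delta\|x\|$. The answer therefore remains valid for the second input unless $|x^\top z|>\delta\|x\|$. By the spherical cap bound [2, Lemma 2.2], this event has probability at most $2e^{-\delta^2D}$.

Let the second oracle repeat the answer of the first whenever it is valid. With $T$ queries, the acceptance probabilities on the two inputs differ by at most $2Te^{-\delta^2D}$. This difference must be at least $1/3$. ∎

Table 1 collects the results for specific inputs. It remains open whether the factor $k^{O(k)}$ in Theorem 6(a) can be replaced by $2^{O(k)}$, even for segments.

**Table 1.** Summary of the results for the max-min value $L$ of the SEB game

| Input Objects | Previous Work | Our Result | $\mathrm{Gap}_\delta$ |
|---|---|---|---|
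| Convex Polytopes | – | $(bk)^{O(k)}N^{O(1)}$ ‡ | polynomial time |
| Axis-Aligned Boxes | $O(n)$ † [13] | $(2n)^k(kN)^{O(1)}$ ‡ | NP-hard |
| Euclidean Balls | $O(n)$ † [13] | exact, given the SEB | trivial |
| Ellipsoids | – | $N^{O(k)}$ ‡ | NP-hard |

Note: $N$ is the input length, $b$ is the largest number of vertices of an object, and the relative error is $O(1/k)$.
† Exact algorithms for squares and discs in the plane.
‡ Time $g(k)N^{o(k)}$ is impossible under Gap-ETH.

## References

1. K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64, 2020.
2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
3. I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2, 1987.
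4. I. Bárány and S. Onn. Colourful linear programming and its relatives. *Mathematics of Operations Research*, 22, 1997.
5. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.
6. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.
7. A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28, 2002.
8. K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59(5), 2012.
9. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
10. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
11. D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14, 2005. arXiv:cs/0403008.
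12. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.
13. M. Löffler and M. van Kreveld. Largest bounding box, smallest diameter, and related problems on imprecise points. *Computational Geometry*, 43(4):419–433, 2010.
14. P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *SODA*, 2020. Theorem numbering as in arXiv:1910.11850.
15. F. Meunier and P. Sarrabezolles. Colorful linear programming, Nash equilibrium, and pivots. *Discrete Applied Mathematics*, 240, 2018.
16. W. Mulzer and Y. Stein. Computational aspects of the colorful Carathéodory theorem. *Discrete & Computational Geometry*, 60, 2018.
17. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.
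18. E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.
19. J. Zheng and T.-S. Tan. Smallest intersecting and enclosing balls. arXiv:2504.18178, 2025.
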